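# Which second-order subdifferentials have a simple formula? Ordered weighted sums and the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emich and Henrion showed that each nonempty value of the second-order subdifferential of $\max_i x_i$ is a convex cone which can be read off from the data. We ask how far this extends. For a polyhedral convex function, all values at a given point of the graph are convex if and only if the tangent cone to the subdifferential is simplicial. We then derive an exact formula, valid at every point and in every direction, for all convex ordered weighted sums and all sorted $\ell_1$-norms. Its complexity is governed by one multiplicity $\mu$ of the weights. Testing membership reduces to polynomially many subset sum problems with at most $\mu$ numbers, and it contains the subset sum problem with $\mu-1$ numbers. In particular, the test is polynomial for the sum of the $k$ largest coordinates, but NP-complete for $\max_i|x_i|$ and for $\max_i x_i-\min_i x_i$.

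*Mathematics Subject Classification.* 49J52, 49J53, 90C60.

*Key words and phrases.* Second-order subdifferential, maximum function, ordered weighted sum, sorted $\ell_1$-norm, simplicial cone, NP-completeness.

## 1 Introduction

Mordukhovich's second-order subdifferential is the coderivative of the subdifferential mapping. It appears whenever dual optimality or stability conditions are derived for a problem that contains another optimization problem as a constraint. A typical instance is
$$\min\{g(x,y)\mid 0\in\nabla_y h(x,y)+\partial f(y)\}$$
with smooth $g,h$ and a convex regularizer or risk measure $f$. The stationarity conditions of this problem contain a relation $w\in\partial^2f(\bar y,\bar s)(u)$, and using them requires being able to check it.

For polyhedral $f$, the work of Dontchev and Rockafellar [2] represents the second-order subdifferential as a union over pairs of faces of a critical cone; see also [10]. Representations by index sets were given by Henrion, Mordukhovich and Nam [5] for polyhedra, and by Mordukhovich and Sarabi [11] for all convex piecewise linear functions. In general these unions have exponentially many members. Emich and Henrion [3] showed that for the maximum of coordinates the union collapses to one cone, described by a sign pattern of $u$. Such a collapse also occurs under linear or affine independence assumptions [5, 11]. These assumptions fail at the origin even for the maximum norm. Recent work often avoids the full object, by using only its kernel [17] or by using surrogate Jacobians of the proximal mapping [20].

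This leaves the question of which functions share the simple behaviour of the maximum. Natural candidates are its closest relatives,
$$\theta_a(x):=\sum_{k=1}^m a_kx_{[k]},\qquad \nu_a(x):=\sum_{k=1}^m a_k|x|_{[k]}\qquad(a_1\ge\dots\ge a_m),\tag{1}$$
where $x_{[k]}$ is the $k$-th largest coordinate, and where $a_m\ge0$ in the case of $\nu_a$. They include the conditional value-at-risk for equiprobable scenarios, the range, the Ky Fan vector norms and the SLOPE penalty [1].

We first characterize when the second-order subdifferential of a polyhedral convex function is convex-valued. The necessity of our criterion extends to support functions of arbitrary closed convex sets at the origin (Theorem 4). We then compute the second-order subdifferential of all functions (1), without any independence assumption (Theorem 8). Finally, we determine its complexity in terms of the weights (Theorem 12). The maximum norm already lies on the hard side: for $m\ge3$,
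$$\partial^2\|\cdot\|_\infty(0,e_1)(e_m)=\{w\mid w_m\ge0,\ \ w_1\pm w_2\pm\dots\pm w_{m-1}+w_m=0\text{ for some choice of signs}\}.$$
For the functions (1) the hardness is of the weak, number-theoretic kind. For sums of maxima of two coordinates it is strong (Proposition 14). Hardness results for other local tests in optimization can be found in [12, 19].

## 2 Basic concepts and notation

We write $\operatorname{gr}M$ for the graph of a multifunction, $Z^0$ for the polar of a set, $\sigma_C$ for the support function and $T_C$ for the contingent cone. For a vector $z$ and an index set $S$ we put
$$z(S):=\sum_{i\in S}z_i,\qquad z[S]:=\{z_i\mid i\in S\}.$$
The phrase "$u\ge0$ on $F$" means that $\langle u,h\rangle\ge0$ for all $h\in F$.

**Definition 1.** The Fréchet normals to a closed set $\Omega$ at $z\in\Omega$ are the elements of $[T_\Omega(z)]^0$. Their limits as $z\to\bar z$ form the Mordukhovich normal cone $N_\Omega(\bar z)$. For a proper, lower semicontinuous, convex $f$ and $\bar s\in\partial f(\bar x)$, the second-order subdifferential is
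$$\partial^2f(\bar x,\bar s)(u):=\{w\mid(w,-u)\in N_{\operatorname{gr}\partial f}(\bar x,\bar s)\}.$$

**Definition 2.** A closed convex cone $K$ is *simplicial* if $K=\Lambda+\operatorname{cone}\{r_1,\dots,r_k\}$, where $\Lambda=K\cap(-K)$ and $r_1,\dots,r_k\in\Lambda^\perp$ are linearly independent ($k=0$ is allowed).

For a polyhedral cone $K$ we define
$$D_K(u):=\bigcup\{F-(F\cap u^\perp)\mid F\text{ is a face of }K\text{ and }u\ge0\text{ on }F\}.\tag{2}$$

**Lemma 3** ([2], [10, Lemma 4.4]). *Let $f$ be polyhedral convex, $\bar s\in\partial f(\bar x)$ and $K:=T_{\partial f(\bar x)}(\bar s)$. Then $\partial^2f(\bar x,\bar s)=D_K$.*

Indeed, $f(\bar x+y)=f(\bar x)+\sigma_{\partial f(\bar x)}(y)$ for small $y$. The cited results give the value at $u$ as the union of the sets $F-G$ over all faces $G\subseteq F$ of $K$ with $-u\in(F-G)^0$. The last condition says that $u\ge0$ on $F$ and $G\subseteq F\cap u^\perp$. Since $F\cap u^\perp$ is then itself a face, we obtain (2).

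Two rules follow directly from (2). First, $D_{K_1\times K_2}(u_1,u_2)=D_{K_1}(u_1)\times D_{K_2}(u_2)$. Second, let $K=\pi^{-1}(Q)$, where $\pi$ is linear and $Q$ is a polyhedral cone contained in its range. Then
$$D_K(\pi^T\hat u)=\pi^{-1}(D_Q(\hat u)),\qquad D_K(u)=\emptyset\ \text{ if }u\notin\operatorname{range}\pi^T.\tag{3}$$

## 3 A criterion for the convexity of second-order subdifferentials

**Theorem 4.**

(a) *Let $C\subseteq\mathbb R^m$ be closed and convex, and let $\bar s\in C$. If $\partial^2\sigma_C(0,\bar s)(u)$ is convex for every $u$, then $T_C(\bar s)$ is simplicial.*

(b) *In the setting of Lemma 3, $\partial^2f(\bar x,\bar s)(u)$ is convex for every $u$ if and only if $K$ is simplicial. In this case, with the notation of Definition 2, the value is empty for $u\notin\Lambda^\perp$, and otherwise it equals*
$$\Lambda+\operatorname{span}\{r_i\mid\langle u,r_i\rangle=0\}+\operatorname{cone}\{r_i\mid\langle u,r_i\rangle>0\}.\tag{4}$$

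*Proof.* (a) Put $K:=T_C(\bar s)$, $E:=\operatorname{span}K$, $H:=\partial^2\sigma_C(0,\bar s)$ and
$$\Gamma:=\operatorname{gr}\partial\sigma_C=\{(x,s)\mid s\in C,\ x\in N_C(s)\}.$$
We first show that
$$H(u)\cap\operatorname{ri}K\ne\emptyset\ \Longrightarrow\ u\ge0\text{ on }K.\tag{5}$$
Let $w\in H(u)\cap\operatorname{ri}K$, and let $(w_n,-u_n)\to(w,-u)$ be Fréchet normals to $\Gamma$ at points $(x_n,s_n)\to(0,\bar s)$. The set $\Gamma$ contains $(tx_n+y,s_n)$ for all $t>0$ and $y\in E^\perp$. Hence $w_n\in E$ and $\langle w_n,x_n\rangle=0$.

As $w\in\operatorname{ri}K$, there is $t>0$ with $\bar s+tw\in\operatorname{ri}C$. So $s_n+tw_n\in\operatorname{ri}C$ for large $n$. The linear function $\langle x_n,\cdot\rangle$ attains its maximum over $C$ at $s_n$, and thus also at this relative interior point. It is therefore constant on $C$, and $\{x_n\}\times C\subseteq\Gamma$. It follows that $\langle u_n,s-s_n\rangle\ge0$ for all $s\in C$. Passing to the limit gives (5).

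Next we show that
$$G\text{ is an exposed face of }K,\ \ u\ge0\text{ on }G\ \Longrightarrow\ G\subseteq H(u).\tag{6}$$
We have $(\Gamma-(0,\bar s))/t=\operatorname{gr}\partial\sigma_{(C-\bar s)/t}$, and $(C-\bar s)/t\to K$ as $t\downarrow0$. Attouch's theorem [16, Theorem 12.35] yields
$$T_\Gamma(0,\bar s)=\Gamma_K:=\{(x,h)\in K^0\times K\mid\langle x,h\rangle=0\}.$$
Consequently, $N_{\Gamma_K}(0,0)\subseteq N_\Gamma(0,\bar s)$ by [16, Proposition 6.27(a)].

Write $G=K\cap z^\perp$ with $z\in K^0$, and let $w\in G$. Consider a tangent vector $(\xi,h)=\lim(x_n-z,h_n)/t_n$ to $\Gamma_K$ at $(z,0)$. From $\langle w,x_n-z\rangle=\langle w,x_n\rangle\le0$ we get $\langle w,\xi\rangle\le0$. From $\langle x_n,h_n/t_n\rangle=0$ we get $h\in G$, whence $\langle u,h\rangle\ge0$. Thus $(w,-u)$ is a Fréchet normal to $\Gamma_K$ at $(z,0)$. Replacing $z$ by $tz$ and letting $t\downarrow0$ proves (6).

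Now suppose that $K$ is not simplicial. Put $\Lambda:=K\cap(-K)$, and let $k$ be the dimension of the pointed cone $K_0:=K\cap\Lambda^\perp$. By Straszewicz's theorem [15, Theorem 18.6], applied to a compact base, $K_0$ has $k$ exposed rays with linearly independent generators $r_1,\dots,r_k$. These do not generate $K_0$. By separation, there is $u\in\Lambda^\perp$ with $\langle u,r_i\rangle\ge0$ for all $i$ and $\langle u,h\rangle<0$ for some $h\in K_0$.

Applying (6) to the faces $\Lambda+\mathbb R_+r_i$ gives $r_i\in H(u)$. The average of the $r_i$ lies in $\operatorname{ri}K$, so by (5) it does not belong to $H(u)$. Hence $H(u)$ is not convex.

(b) Necessity follows from (a) with $C=\partial f(\bar x)$. If $K$ is simplicial, its faces are the sets $\Lambda+\operatorname{cone}\{r_i\mid i\in I\}$. For $u\notin\Lambda^\perp$, none of them qualifies in (2). For $u\in\Lambda^\perp$, there is a largest qualifying face, given by $I=\{i\mid\langle u,r_i\rangle\ge0\}$. This yields (4). □

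Formula (4) is the mechanism behind the results under independence assumptions in [3, 5, 11]. The new part of the theorem is the converse.

**Example 5.** The largest eigenvalue of a symmetric $n\times n$ matrix is the support function of $C=\{S\succeq0\mid\operatorname{tr}S=1\}$. Modulo its lineality space, $T_C(e_1e_1^T)$ is isomorphic to the semidefinite cone of order $n-1$. Hence $\partial^2\lambda_{\max}(0,e_1e_1^T)$ has a nonconvex value whenever $n\ge3$.

## 4 A formula for the second-order subdifferential of ordered weighted sums

Let $f$ be one of the functions (1), and let $\bar s\in\partial f(\bar x)$. We first reduce to $\bar x=0$.

Group the indices into *classes* $C$ of equal $\bar x_i$ (for $\theta_a$) or of equal $|\bar x_i|$ (for $\nu_a$). Let $a^C$ be the segment of $a$ belonging to the ranks of $C$. For small $y$,
$$\theta_a(\bar x+y)=\theta_a(\bar x)+\sum_C\theta_{a^C}(y_C).$$
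The same decomposition holds for $\nu_a$, with $y_i$ replaced by $(\operatorname{sign}\bar x_i)y_i$ on the nonzero classes, and with $\nu_{a^C}$ in place of $\theta_{a^C}$ on the class where $\bar x$ vanishes. So $\partial^2f(\bar x,\bar s)(u)$ is a Cartesian product over the classes, and it suffices to treat $\bar x=0$. By symmetry we may assume that $\bar s_1\ge\dots\ge\bar s_m$, and that $\bar s_m\ge0$ if $f=\nu_a$.

With $\alpha_k:=a_1+\dots+a_k$, the classical majorization theorems [9] give
$$\partial\theta_a(0)=\{s\mid s(S)\le\alpha_{|S|}\ \forall S,\ \ \textstyle\sum_is_i=\alpha_m\},\qquad
\partial\nu_a(0)=\{s\mid\textstyle\sum_{i\in S}|s_i|\le\alpha_{|S|}\ \forall S\}.\tag{7}$$
Call $k\in\{0,\dots,m\}$ *tight* if $\bar s_1+\dots+\bar s_k=\alpha_k$. Let $\kappa$ be the largest tight number, so that $\kappa=m$ for $\theta_a$. Cut $\{1,\dots,\kappa\}$ after every tight $k$ with $0<k<\kappa$ and $\bar s_k>\bar s_{k+1}$. The resulting intervals are called *levels*. A level is *free* if $a$ is constant on it, and *rigid* otherwise. A direction $u$ is *admissible* if it is constant on each rigid level and $u_i=0$ for $i>\kappa$.

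For admissible $u$ and arbitrary $w$ we make the following modifications.

1. Each rigid level is collapsed to a single index. This index carries the common value of $u$ and the sum of the entries of $w$. Indices $i>\kappa$ are dropped.
2. If $f=\nu_a$, $\kappa=m$ and $\bar s_m=0$, we speak of the *signed case*. The last level is then *doubled*: each of its indices $i$ gets a twin $i'$, with $i''=i$ and $e_{i'}:=-e_i$. Accordingly, $z_{i'}:=-z_i$ for every vector $z$. We write $B':=\{i'\mid i\in B\}$.
3. If $f=\nu_a$ and we are not in the signed case, we append a last level $\{o\}$, with $u_o:=0$ and $w_o:=-(w_1+\dots+w_\kappa)$.

Denote the levels so obtained by $L_1,\dots,L_r$. Let $\pi$ be the linear map that sends $w$ to its modification; twins are only notation and add no coordinates. The admissible directions form the range of $\pi^T$, and the modification $\hat u$ of $u$ satisfies $\pi^T\hat u=u$.

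**Lemma 6.** *One has $T_{\partial f(0)}(\bar s)=\pi^{-1}(Q)$, where*
$$Q:=\operatorname{cone}\{e_q-e_p\mid p\in L_j,\ q\in L_{j+1},\ 1\le j<r\}.$$
*Moreover, $\bar s=a$ on every free level.*

*Proof.* If $0<k<m$ is tight, then $\bar s_k\ge a_k\ge a_{k+1}\ge\bar s_{k+1}$ by (7). If in addition $\bar s_k=\bar s_{k+1}$, these four numbers coincide, and $k-1$ and $k+1$ are tight too. This has two consequences. First, $\bar s_\kappa>\bar s_{\kappa+1}$ if $0<\kappa<m$. Second, if a level $\{k+1,\dots,l\}$ has a tight number strictly between $k$ and $l$, then by repeating the argument we find that the level is free.

Conversely, on a free level we have $a_l\le\bar s_l\le\bar s_{k+1}\le a_{k+1}=a_l$. So $\bar s=a$ on it, and all of $k,\dots,l$ are tight.

In the signed case $a_m\le\bar s_m=0$, so $m-1$ is tight. The last level is therefore free, and $\bar s$ vanishes on it. On all other levels of $\nu_a$, the entries of $\bar s$ are positive.

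Now $\bar s(S)=\alpha_{|S|}$ holds exactly if $|S|$ is tight and $S$ carries $|S|$ largest entries of $\bar s$. After collapsing the rigid levels, these sets are the *upper sets* $L_1\cup\dots\cup L_{j-1}\cup T$ with $T\subseteq L_j$. Collecting the active inequalities in (7), we find that the tangent cone is $\pi^{-1}(P^0)$, where $P$ is generated by the following vectors:

- outside the signed case, the indicator vectors of the upper sets together with $\pm(1,\dots,1)$;
- in the signed case, the indicator vectors of the upper sets, with arbitrary signs on the last level.

Decomposing $z$ (in the signed case $|z|$) into its superlevel sets shows that
$$P=\{z\mid z_p\ge z_q\text{ for all }p\in L_j,\ q\in L_{j+1},\ 1\le j<r\}=Q^0.\tag{8}$$
Hence $P^0=Q$. □

From now on $u$ and $w$ denote the modified vectors. We put
$$V:=\{\pm u_i\mid i\in L_1\cup\dots\cup L_r\},\qquad\tau_j:=-w(L_1\cup\dots\cup L_{j-1}),$$
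so that $\tau_1=0$.

**Definition 7.** Let $c,d\in\mathbb R\cup\{\pm\infty\}$. The level $L_j$ is *balanced* for $(c,d)$ if one of the following two conditions holds.

**(S)** $L_j$ splits into disjoint sets $B$ and $A$, with $A=B'$ if $L_j$ is doubled, such that $w(B)=\tau_j$ and
$$\begin{aligned}
&\text{for }i\in B:&&w_i=0\text{ if }u_i<c,&&w_i\ge0\text{ if }u_i>c;\\
&\text{for }i\in A:&&w_i=0\text{ if }u_i>d,&&w_i\le0\text{ if }u_i<d.
\end{aligned}$$
Moreover, $c\in u[B]$ if $c\in V$, and $d\in u[A]$ if $d\in V$.

**(M)** One has $c\le u_i\le d$ on $L_j$, and each of $c,d$ that lies in $V$ lies in $u[L_j]$. Moreover, either $c=d$ or $\tau_j\ge b(L_j)$, where
$$b_i:=w_i\ \text{ if }u_i=c,\qquad b_i:=\max\{w_i,0\}\ \text{ if }c<u_i<d,\qquad b_i:=0\ \text{ if }u_i=d.$$

Condition (S) contains the sign pattern of [3] twice, once for each neighbouring level.

**Theorem 8.** *The set $\partial^2f(0,\bar s)(u)$ is nonempty if and only if $u$ is admissible. In this case it contains $w$ if and only if there are $c_1,\dots,c_{r-1}\in\mathbb R$ such that*
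$$L_j\text{ is balanced for }(c_{j-1},c_j)\qquad(j=1,\dots,r).\tag{9}$$
*Here $c_0:=+\infty$, while $c_r:=-c_{r-1}$ in the signed case and $c_r:=-\infty$ otherwise.*

*Proof.* By Lemmas 3 and 6 and by (3), we have to compute $D_Q(u)$.

We begin with the faces of $Q$, which are instances of the familiar faces of cones associated with posets [13, 18]. A *pattern* is a family of sets $A_j,B_j\subseteq L_j$ such that
$$A_j\cap B_j=\emptyset\quad\text{or}\quad A_j=B_j=L_j\qquad(j=1,\dots,r).$$
We also require $B_1=\emptyset$, and $A_r=B_r'$ in the signed case, $A_r=\emptyset$ otherwise. We claim that the faces of $Q$ are exactly the cones
$$F=\operatorname{cone}\{e_q-e_p\mid p\in A_j,\ q\in B_{j+1},\ 1\le j<r\}\tag{10}$$
given by patterns.

Every face is generated by the vectors $e_q-e_p$ with $z_p=z_q$, for some $z$ as in (8). Given such a $z$, choose $\zeta_j$ between $\max z[L_{j+1}]$ and $\min z[L_j]$ for $1\le j<r$. Put $\zeta_0:=+\infty$, and put $\zeta_r:=-\zeta_{r-1}$ in the signed case and $\zeta_r:=-\infty$ otherwise. Then $\zeta_j\le z_i\le\zeta_{j-1}$ on $L_j$. The sets
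$$B_j:=\{i\in L_j\mid z_i=\zeta_{j-1}\},\qquad A_j:=\{i\in L_j\mid z_i=\zeta_j\}$$
form a pattern that yields the face.

Conversely, given a pattern, choose real numbers $\zeta_0\ge\dots\ge\zeta_r$ with $\zeta_{j-1}=\zeta_j$ exactly when $A_j=B_j=L_j$. In the signed case, shift them so that $\zeta_r=-\zeta_{r-1}$. Let $z$ equal $\zeta_{j-1}$ on $B_j$, $\zeta_j$ on $A_j$, and $(\zeta_{j-1}+\zeta_j)/2$ on the rest of $L_j$. This $z$ exposes (10), which proves the claim.

The empty pattern gives the face $\{0\}$. So $0\in D_Q(u)$, and the first assertion follows.

For a face (10), $u\ge0$ on $F$ means that $u_p\le u_q$ for all $(p,q)\in A_j\times B_{j+1}$. In that case $F-(F\cap u^\perp)$ consists of the vectors
$$w=\sum_{j<r}\ \sum_{(p,q)\in A_j\times B_{j+1}}\lambda_{pq}(e_q-e_p),\qquad\lambda_{pq}\ge0\text{ whenever }u_p<u_q.\tag{11}$$

*Necessity of (9).* Let $w$ be given by (11). If one of $A_j,B_{j+1}$ is empty, we make both empty, adjusting $A_r=B_r'$ in the signed case. This gives a pattern with the same face.

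If both sets are nonempty and $\max u[A_j]=\min u[B_{j+1}]$, let $c_j$ be this number. Otherwise choose $c_j\notin V$ with $u_p<c_j$ on $A_j$ and $u_q>c_j$ on $B_{j+1}$. In either case, $\lambda_{pq}\ge0$ unless $u_p=u_q=c_j$.

Put $\beta_q:=\sum_p\lambda_{pq}$ on $B_{j+1}$ and $\gamma_p:=-\sum_q\lambda_{pq}$ on $A_j$, for $j<r$. On a doubled level put $\gamma_q:=-\beta_{q'}$. All other entries of $\beta$ and $\gamma$ are zero. Then $w_i=\beta_i+\gamma_i$ for every $i$. Moreover, on each level $L_j$ the following hold:
$$\begin{aligned}
&\beta\text{ vanishes outside }B_j,&&u_i\ge c_{j-1}\text{ on }B_j,&&\beta_i\ge0\text{ if }u_i>c_{j-1},&&c_{j-1}\in V\Rightarrow c_{j-1}\in u[B_j];\\
&\gamma\text{ vanishes outside }A_j,&&u_i\le c_j\text{ on }A_j,&&\gamma_i\le0\text{ if }u_i<c_j,&&c_j\in V\Rightarrow c_j\in u[A_j].
\end{aligned}\tag{12}$$
On a doubled level, the second line is the mirror image of the first. Since $\beta(L_1)=0$ and $\beta(L_{j+1})=-\gamma(L_j)=\beta(L_j)-w(L_j)$ for $j<r$, induction gives
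$$\beta(L_j)=\tau_j\qquad(j=1,\dots,r).\tag{13}$$

If $A_j\cap B_j=\emptyset$, then $w$ vanishes on the remaining indices of $L_j$. We distribute these arbitrarily between $B\supseteq B_j$ and $A\supseteq A_j$, separating twins. Then (12) and (13) give (S).

If $A_j=B_j=L_j$, then (12) gives the first part of (M). When $c_{j-1}<c_j$, it also gives $\beta_i\ge b_i$ on $L_j$, so that $\tau_j\ge b(L_j)$ by (13). This proves (9).

*Sufficiency of (9).* On a level satisfying (S), put
$$B_j:=\{i\in B\mid u_i\ge c_{j-1}\},\qquad A_j:=\{i\in A\mid u_i\le c_j\},$$
and let $\beta:=w$ on $B$ and $\beta:=0$ on $A$.

On any other level, (M) holds, and we put $A_j:=B_j:=L_j$. This case cannot occur for $L_1$ or for an undoubled $L_r$. If $c_{j-1}<c_j$, let $\beta_i:=b_i+t$ with $t\ge0$. If $c_{j-1}=c_j$, let $\beta_i:=w_i/2+t$ with $t\in\mathbb R$. In both cases the constant $t$ is chosen so that $\beta(L_j)=\tau_j$.

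With $\gamma:=w-\beta$, we obtain a pattern for which (12) and (13) hold. In particular, $u\ge0$ on its face. On an undoubled $L_r$ we have $\gamma=0$. On a doubled $L_r$ we have $\beta_q-\beta_{q'}=w_q$; in case (M) with $c_{r-1}<c_r$ this follows from $b_q-b_{q'}=w_q$. Therefore $w=\sum_{j<r}w^j$, where
$$w^j:=\sum_{p\in A_j}\gamma_pe_p+\sum_{q\in B_{j+1}}\beta_qe_q,\qquad\beta(B_{j+1})=-\gamma(A_j)=\tau_{j+1}.$$

If $c_j\notin V$, then $\gamma\le0$ on $A_j$ and $\beta\ge0$ on $B_{j+1}$. So either $w^j=0$, or $w^j$ has the form required in (11) with $\lambda_{pq}:=-\gamma_p\beta_q/\tau_{j+1}\ge0$.

If $c_j\in V$, choose $p_0\in A_j$ and $q_0\in B_{j+1}$ with $u_{p_0}=u_{q_0}=c_j$. Then
$$w^j=\sum_{p\in A_j}(-\gamma_p)(e_{q_0}-e_p)+\sum_{q\in B_{j+1}}\beta_q(e_q-e_{p_0})-\tau_{j+1}(e_{q_0}-e_{p_0}).$$
By (12), negative coefficients occur only for pairs with $u_p=u_q$. Thus $w$ has the form (11). □

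The case $k=1$ of the next statement is the setting of [3, Theorem 5].

**Corollary 9.** *Let $f(x)=x_{[1]}+\dots+x_{[k]}$ and $\bar s\in\partial f(\bar x)$. Split $J:=\{i\mid\bar x_i=\bar x_{[k]}\}$ into the sets $U$, $R$, $O$ on which $\bar s_i=1$, $0<\bar s_i<1$ and $\bar s_i=0$, respectively. Then $w\in\partial^2f(\bar x,\bar s)(u)$ if and only if $w$ vanishes outside $J$, $w(J)=0$, and there is $c\in\mathbb R$ such that*
$$\begin{aligned}
&\text{for }i\in U:&&w_i=0\text{ if }u_i>c,\qquad w_i\le0\text{ if }u_i<c;\\
&\text{for }i\in R:&&u_i=c;\\
&\text{for }i\in O:&&w_i=0\text{ if }u_i<c,\qquad w_i\ge0\text{ if }u_i>c.
\end{aligned}$$
*If $R=\emptyset$, it is required in addition that $c$ belongs to both or to neither of $u[U]$ and $u[O]$.*

*Proof.* On the classes other than $J$ the weights are constant, so $w$ vanishes there. The levels of $J$ are the nonempty sets among $U,R,O$, and only $R$ is rigid. If $R\ne\emptyset$, the generators of $Q$ are linearly independent and (4) applies. If $R=\emptyset$, we apply Theorem 8 with $r\le2$, where only (S) can occur. A number $c\notin u[U]\cup u[O]$ can be moved out of $V$ without changing the sign conditions. □

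**Example 10.** Let $m=4$, $k=2$, $\bar x=0$, $\bar s=(1,1,0,0)$ and $u=(0,2,1,3)$. The choices $c\in(0,1)$ and $c\in(2,3)$ dominate all others. They give the nonconvex set
$$\partial^2f(\bar x,\bar s)(u)=\operatorname{cone}\{e_3-e_1,e_4-e_1\}\cup\operatorname{cone}\{e_4-e_1,e_4-e_2\}.$$

**Remark 11.** By (2), $\partial^2f(\bar x,\bar s)(0)=\operatorname{span}K$. Under the second-order qualification condition of [10, Theorems 3.3 and 4.3], Theorem 8 can be inserted into the chain rule proved there, as is done for the maximum in [3, Section 4]. This gives the extended partial second-order subdifferential of ordered weighted sums of $\mathcal C^2$ functions.

## 5 The complexity of the formula

For $\theta_a$, let $\mu$ be the largest multiplicity of a weight lying strictly between $a_m$ and $a_1$. For $\nu_a$, let $\mu$ be the largest multiplicity of a weight smaller than $a_1$. If there is no such weight, put $\mu:=0$.

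The *subset sum problem* asks whether some subfamily of given rational numbers adds up to a given target. It is NP-complete [7].

**Theorem 12.** *Let $f$ be one of the functions (1).*

(a) *For rational $a,\bar x,\bar s,u,w$, deciding whether $w\in\partial^2f(\bar x,\bar s)(u)$ is in NP. It can be done in polynomial time, apart from polynomially many subset sum problems with at most $\mu$ numbers each. In particular, it takes time $2^\mu$ times a polynomial in the input length.*

(b) *If $\mu\ge2$, there are $\bar x,\bar s,u$ for which $W:=\partial^2f(\bar x,\bar s)(u)$ has the following properties.*

- *Every subset sum problem with $\mu-1$ numbers is equivalent to one test $w\in W$, with $w$ linear in its data.*
- *$W$ is not a union of fewer than $2^{\mu-1}$ convex sets.*
- *In every description of $W$ as a Boolean combination of finitely many polynomial inequalities, the degrees add up to at least $2^{\mu-1}$.*

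(c) *The sets $\partial^2f(\bar x,\bar s)(u)$ are convex for all $\bar x,\bar s,u$ if and only if $\mu\le1$ and neither of the following exceptions occurs:*

- *$f=\theta_a$, and $a$ takes exactly two values, each at least twice;*
- *$f=\nu_a$, $m\ge3$, and $a=(\omega,\dots,\omega,0)$ with $\omega>0$.*

*Proof.* Consider the levels of one class, in the normalization of Section 4. The entries of $\bar s$ lie between the extreme weights of the class (for the zero class of $\nu_a$, between $0$ and its largest weight), and they decrease strictly from one level to the next. On a free level they equal the weight, by Lemma 6. Hence a free level other than the first has weight smaller than $a_1$. For $f=\theta_a$, a free level other than the last has weight larger than $a_m$. Counting twins once, we conclude that
$$|L_j|\le\max\{\mu,1\},\quad\text{except possibly for }j=1\text{ and, if }f=\theta_a,\text{ for }j=r.\tag{14}$$

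(a) Whether a level is balanced for $(c,d)$ depends only on the positions of $c$ and $d$ relative to $V$. There are $O(m)$ positions for a real number. These positions, together with the sets $B$, form a certificate of membership, so the problem is in NP.

Condition (9) links only consecutive numbers $c_j$. It is therefore a reachability problem in a layered graph whose nodes are the possible positions of the $c_j$. Constructing this graph requires $O(m^2)$ balance tests per level.

Condition (M) is checked directly. To check (S), we enumerate the at most two indices that have to attain $c$ and $d$. Each remaining index, or pair of twins, can then be placed in zero, one or two ways. If there is always at least one way, the equation $w(B)=\tau_j$ is a subset sum problem with at most $|L_j|$ numbers, twins counted once.

For $L_1$, every permitted placement has $w(B)=0$. For an undoubled $L_r$, every permitted placement has $w(B)=w(L_r)$. So no search is needed on these levels, nor on levels with a single index. By (14), all other levels have at most $\mu$ indices.

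(b) Let $\omega$ be a weight realizing $\mu$, and let it occupy the ranks $k+1,\dots,n$, where $n=k+\mu$ and $k\ge1$. Put $I:=\{k+1,\dots,n-1\}$, $\bar s:=a$ and $u:=e_n$. Choose $\bar x$ as follows.

- If $\omega>a_m$, let $\bar x$ be positive and nonincreasing, with $\bar x_k=\dots=\bar x_{n+1}$ as its only ties.
- If $\omega=a_m$, so that $f=\nu_a$ and $n=m$, let $\bar x_1>\dots>\bar x_{k-1}>0=\bar x_k=\dots=\bar x_m$.

On the singleton classes, all elements of $W$ vanish. The remaining class has the levels $\{k\}$ and $I\cup\{n\}$. These are followed by a last level $\{l\}$ with $l\in\{n+1,o\}$, unless $\omega=a_m=0$ and $f=\nu_a$, which is the signed case.

Outside the signed case, $u$ is negative on exactly one generator of $Q$, namely $e_l-e_n$. By (10), the maximal faces on which $u\ge0$ are generated by
$$e_n-e_k,\qquad e_i-e_k\ \ (i\in T),\qquad e_l-e_i\ \ (i\in I\setminus T),$$
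for the sets $T\subseteq I$. In the signed case they are generated by $e_n-e_k$ and $\varepsilon_ie_i-e_k$ $(i\in I)$, with signs $\varepsilon_i=\pm1$.

The coordinate $w_l$, if present, is determined by the others. In the coordinates $(w_k,\dots,w_n)\in\mathbb R^{\mu+1}$, formula (2) thus becomes
$$W=\bigcup_\varepsilon\Big\{w\ \Big|\ w_n\ge0,\ \ w_k+w_n+\sum_{i\in I}\varepsilon_iw_i=0\Big\}.\tag{15}$$
Here $\varepsilon$ runs through $\{-1,1\}^I$ in the signed case, and through $\{0,1\}^I$ otherwise.

Given numbers $t_i$ $(i\in I)$ and a target $t$, put $w_i:=t_i$ and $w_n:=0$. Put $w_k:=\sum_it_i-2t$ in the signed case, and $w_k:=-t$ otherwise. Then $w\in W$ exactly if the subset sum problem is solvable.

The set (15) consists of halves of $2^{\mu-1}$ distinct hyperplanes. A convex subset of a finite union of hyperplanes lies in one of them. So each of these halves needs its own convex piece.

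Finally, take a polynomial description of $W$. Restrict it to the above copy of $\mathbb R^{\mu+1}$, and discard the polynomials that vanish identically there. If all remaining polynomials were nonzero at some point of $W$, that point would be interior to (15), which is impossible. So their product vanishes on $W$. It is then divisible by $2^{\mu-1}$ pairwise nonproportional linear forms.

(c) By (b), the condition $\mu\le1$ is necessary, and we assume it. By (10), $Q$ is pointed and its generators span distinct extreme rays. So by Theorem 4, convexity for all $u$ means that the generators of $Q$ are linearly independent in every class.

Outside the signed case, linear independence means that the graph joining consecutive levels is a tree. By (14), this can fail only if $f=\theta_a$, $r=2$ and both levels have at least two indices. Since $\mu\le1$, their weights are then $a_1$ and $a_m$. As these occupy adjacent ranks, we are in the first exception.

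In the signed case with $r\ge2$, we have $L_r=\{i,i'\}$ by (14). The generators are independent if and only if $L_{r-1}$ is a singleton. If it is not, then $r=2$ and $L_1$ has weight $a_1$, which is the second exception. For $r=1$ there are no generators.

Conversely, in both exceptions the point $(\bar x,\bar s)=(0,a)$ yields linearly dependent generators. □

The weights in (c) are those for which the polytope (7) is simple. Simple orbit polytopes were classified by Renner [14]; see also [13].

**Corollary 13.** *Let the dimension $m$ be part of the input. The test $w\in\partial^2f(\bar x,\bar s)(u)$ is polynomial for the sum of the $k$ largest coordinates ($k$ arbitrary) and for pairwise distinct weights. It is NP-complete for the maximum norm, for the sum of the $k$ largest absolute values ($k$ fixed), and for the range $\max_ix_i-\min_ix_i$.*

*Moreover, let $\Pi$ be the Euclidean projection onto the $\ell_1$ unit ball. Given rational $y$ and $w$, it is NP-complete to decide whether zero is a Mordukhovich subgradient of $z\mapsto\langle y,\Pi(z)\rangle-\langle w,z\rangle$ at $z=e_1$.*

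*Proof.* In the first two cases $\mu\le1$. In the next three, $\mu$ equals $m-1$, $m-k$ and $m-2$, respectively. So Theorem 12 applies.

For the last assertion, note that $\operatorname{gr}\Pi=\{(x+s,s)\mid s\in\partial\|\cdot\|_\infty(x)\}$. Hence $(w,-y)$ is normal to $\operatorname{gr}\Pi$ at $(e_1,e_1)$ if and only if $w\in\partial^2\|\cdot\|_\infty(0,e_1)(y-w)$. By the scalarization formula [16, Proposition 9.24], the former condition means that $w\in\partial\langle y,\Pi(\cdot)\rangle(e_1)$. Now use (15) with $\bar x=0$ and $\bar s=e_1$. □

The last test is the Mordukhovich stationarity condition of a bilevel problem with a linear objective and the projection $\Pi$ as its lower level.

By Theorem 12(a) and dynamic programming for subset sum [8], all the tests above are pseudo-polynomial for integer $w$. Unless P = NP, even this is lost for sums of maxima of two coordinates. Up to a linear term and a factor, such sums are total variations on graphs. The proof adapts the reduction for paths with forbidden pairs from [4].

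**Proposition 14.** *For a directed graph with arc set $E$, let*
$$f(x):=\sum_{(p,q)\in E}\max\{x_p,x_q\},\qquad\bar s:=\sum_{(p,q)\in E}e_p.$$
*Deciding whether $w\in\partial^2f(0,\bar s)(u)$ is NP-hard, even if all entries of $u$ and $w$ lie in $\{-1,0,1\}$.*

*Proof.* Here $K=\operatorname{cone}\{e_q-e_p\mid(p,q)\in E\}$. Each face of $K$ is generated by the arcs with $z_p=z_q$, for some $z$ satisfying $z_p\ge z_q$ on all arcs.

We reduce from satisfiability [6]. Given a formula with $n$ clauses, take vertices $v_0,\dots,v_n$. For each occurrence $\ell$ of a literal in clause $j$, add vertices $p_\ell,q_\ell$ and the three arcs
$$(p_\ell,v_{j-1}),\qquad(p_\ell,q_\ell),\qquad(v_j,q_\ell).$$
For each ordered pair $(\ell,\tilde\ell)$ of complementary occurrences, add a *conflict vertex* $y_{\ell\tilde\ell}$ with arcs $(p_\ell,y_{\ell\tilde\ell})$ and $(y_{\ell\tilde\ell},q_{\tilde\ell})$. Let $u$ be the indicator vector of the conflict vertices, and let $w:=e_{v_n}-e_{v_0}$.

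Suppose that the formula is satisfiable, and select one true occurrence in each clause. Put $z:=0$ on all $v_j$ and on the selected $p_\ell,q_\ell$. Put $z:=2$ on the other $p_\ell$ and $z:=-2$ on the other $q_\ell$. On $y_{\ell\tilde\ell}$ put $z:=-1$ if $\ell$ is selected, and $z:=1$ otherwise.

Then $z_p\ge z_q$ on all arcs, with equality exactly on the $3n$ arcs of the selected occurrences. These arcs form an undirected path from $v_0$ to $v_n$, and they generate a face $F\subseteq u^\perp$. Hence $w\in F-F\subseteq D_K(u)$.

Conversely, let $w\in F-(F\cap u^\perp)$ as in (2). Since $\langle u,w\rangle=0$, the vector $w$ lies in the span of the face $F_0:=F\cap u^\perp$. Let $z$ expose $F_0$. The arcs of $F_0$ avoid the conflict vertices, and they connect $v_0$ to $v_n$. So for each clause they include the three arcs of some occurrence, and $z$ is constant along the resulting path.

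If two of these occurrences $\ell,\tilde\ell$ were complementary, then $z$ would take the same value at $p_\ell$, $y_{\ell\tilde\ell}$ and $q_{\tilde\ell}$. The arc $(p_\ell,y_{\ell\tilde\ell})$ would then belong to $F_0$, a contradiction. Hence the occurrences are consistent, and the formula is satisfiable. □
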